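# The broadcast time of de Bruijn, butterfly and Ramanujan networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum broadcast time problem, a signal must travel from a source to all nodes of a graph, and each informed node can call one neighbour per step. For two classical topologies, the de Bruijn graph and the butterfly, the leading term of the optimum has been unknown for more than thirty years. We determine it in both cases. Up to an additive $O(\log m)$, the binary de Bruijn graph of order $m$ has broadcast time $1.4404\ldots m$, and the wrapped butterfly has broadcast time $1.7609\ldots m$. The best previous schedules had leading terms $1.5m$ and $2m$. We also prove that the Fibonacci lower bound is within $O(\log\log n)$ of the optimum in $n$-node de Bruijn digraphs of every fixed degree, and in non-bipartite Ramanujan graphs of fixed degree at least 17 that have no very short cycles. All upper bounds come from one theorem on schedules in which the nodes call their neighbours in random order.

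*Keywords:* Broadcasting; Bounds; De Bruijn Graphs; Butterfly Networks; Expanders

## 1. Introduction

Broadcasting is the task of passing a signal from one node of a network to all the others. In the telephone model, an informed node calls at most one neighbour at a time. Finding the minimum number of steps is NP-hard even in graphs of maximum degree three (Dinneen, 1994), so schedules are usually judged against lower bounds.

Ivanova et al. (2021) study two kinds of such bounds. One is the largest distance from the source. The other uses only the node degrees, and in regular graphs it is given by generalised Fibonacci numbers. In their experiments, these bounds meet a fast heuristic in many instances, but in none of the fourteen de Bruijn instances. This raises two questions. What is the true broadcast time in networks where the gap persists? And which property of a network makes a counting bound attainable?

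The present work makes three contributions.

First, we show that the binary de Bruijn graph on $2^m$ nodes has broadcast time $m/\log_2\varphi+O(\log m)$, where $\varphi$ is the golden ratio. The corresponding question is settled for de Bruijn digraphs of every fixed degree.

Second, we show that the wrapped butterfly of order $m$ has broadcast time $\beta m+O(\log m)$. The constant $\beta=1.7609\ldots$ is defined by an entropy equation.

Third, we give a condition on eigenvalues and girth under which the Fibonacci bound is asymptotically exact. The condition can be checked in polynomial time, and it holds for explicit Ramanujan graphs.

The three results have a common cause. If random walks in a network spread out faster than a broadcast can, then random calling orders are asymptotically optimal.

After a review of the literature, Section 2 gives the definitions and states the results. Lower and upper bounds are derived in Sections 3 and 4, respectively, and Section 5 concludes.

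### 1.1. Literature overview

Broadcasting in standard interconnection networks is surveyed by Fraigniaud and Lazard (1994) and Hromkovič et al. (1996). The broadcast time is known for hypercubes, cube-connected cycles (Liestman and Peters, 1988) and shuffle-exchange graphs (Hromkovič et al., 1993). In these networks it is within an additive constant of the diameter. Both surveys leave the de Bruijn graph and the butterfly open.

Bermond and Peyrat (1988) broadcast in the binary de Bruijn graph in $1.5m+O(1)$ steps. The known schedules for the butterfly take $(2+o(1))m$ steps (Stöhr, 1991; Klasing et al., 1994). Klasing et al. (1994) prove lower bounds with leading terms $1.3171m$ and $1.7417m$, which Pérennes (1998) raises to $1.4404m$ and about $1.76m$. To the best of our knowledge, the upper constants $1.5$ and $2$ have not been improved.

The butterfly lower constant is sometimes quoted as $1.7621$, which by Theorem 2 is slightly too large. Section 3 therefore proves both lower bounds in full, by counting in the tradition of the works just cited. We claim no novelty for their leading terms. Our contribution is the matching upper bounds.

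The Fibonacci bound goes back to Liestman and Peters (1988), Capocelli et al. (1990) and Bermond et al. (1992). Flammini and Pérennes (2001) prove that suitable random graphs attain it asymptotically. We are not aware of an explicit family of fixed degree at least three that was known to do so.

Random calling orders are close to the quasirandom protocol of Doerr et al. (2014), and schedules given by fixed lists are studied by Fraigniaud and Harutyunyan (2025), among others. Fountoulakis and Panagiotou (2013) analyse independent random calls in random regular graphs and dense expanders. Our proof borrows a device from Bollobás (1988), in the form presented by Alon and Spencer (2016): a structure is shown to exist with very high probability by applying a concentration inequality to the maximum number of disjoint copies.

## 2. Network model and definitions

The number of nodes is denoted $n$, the symbol $\log$ has base 2, and $[d]=\{1,\dots,d\}$. The length of a walk is its number of edges, and a path is a walk with distinct nodes. In a digraph, walks and calls follow the arcs, and "neighbour" means out-neighbour. A *factor* of a word is a block of consecutive letters. The integer $d\ge2$ is fixed, implicit constants may depend on it, and $n$ is assumed large.

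**Definition 1.** In a *schedule* from the source $s$, only $s$ is informed at time 0. At each time $k\ge1$, every node informed before time $k$ may call one neighbour, which is then informed. Let $T(v)$ be the first time at which $v$ is informed. The *broadcast time* $\tau(G,s)$ is the minimum of $\max_vT(v)$ over all schedules.

Several nodes may call the same neighbour. This does not affect $\tau$, since superfluous calls can be dropped.

**Definition 2.** The *de Bruijn digraph* $B(d,m)$ has as nodes the words of length $m$ over $d$ letters, with an arc from $w_1\cdots w_m$ to $w_2\cdots w_mc$ for every letter $c$. The *de Bruijn graph* $DB_m$ is the undirected graph underlying $B(2,m)$.

**Definition 3.** The *wrapped butterfly* $BF_m$ has nodes $(i,w)$, where $i\in\mathbb Z_m$ is the *level* and $w\in\{0,1\}^m$. For $i=1,\dots,m$, there is a *forward arc* from $(i-1,w)$ to $(i,w')$ whenever $w$ and $w'$ agree outside coordinate $i$. This arc *crosses* coordinate $i$. The edges of $BF_m$ are the forward arcs with their directions ignored.

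The butterfly is node-transitive, so its source is always taken to be $(0,0^m)$.

Let $\varphi_d\in(1,2)$ be the solution to $\sum_{e=1}^d\varphi_d^{-e}=1$. It is the growth rate of the $d$-step Fibonacci numbers, and $\varphi_2$ is the golden ratio. Let $H(q)=-q\log q-(1-q)\log(1-q)$. Let $q_*=0.17395\ldots$ be the solution to $H(q_*)=2/3$ in $(0,1/2)$, and put
$$\beta=\tfrac32(1+q_*)=1.7609\ldots$$

**Theorem 1.** *For every source $s$,*
$$\tau(DB_m,s)=\frac{m}{\log\varphi_2}+O(\log m),\qquad \tau(B(d,m),s)=\frac{m\log d}{\log\varphi_d}+O(\log m).$$

**Theorem 2.** *For every source $s$, $\tau(BF_m,s)=\beta m+O(\log m)$.*

**Theorem 3.** *For every $d\ge16$, there is a constant $C_d$ with the following property. Let $G$ be a $(d+1)$-regular graph of girth at least $C_d\log\log n$, in which all adjacency eigenvalues but one have absolute value at most $d/4+4$. Then, for every source $s$,*
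$$\tau(G,s)=\frac{\log n}{\log\varphi_d}+O(\log\log n).$$

Since $2\sqrt d\le d/4+4$, every non-bipartite Ramanujan graph satisfies the eigenvalue condition. For every prime $d\equiv1\pmod 4$, Lubotzky et al. (1988) construct infinitely many such graphs of degree $d+1$ and girth $\Omega(\log n)$. Theorem 3 applies to them when $d\ge17$.

The next definition lets us treat graphs and digraphs together.

**Definition 4.** A *$d$-ary network* is either a simple $(d+1)$-regular graph, or a digraph in which every node has exactly $d$ out-neighbours, possibly including itself.

In a *list protocol*, every node has an ordered list of its neighbours. At each time, every informed node calls the first uninformed node in its list, if there is one.

**Observation 4.** *In a list protocol, suppose that $x$ is informed by time $k$, and that at most $e-1$ of the nodes preceding $y$ in the list of $x$ are uninformed at time $k$. Then $y$ is informed by time $k+e$.*

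In particular, some list protocol is optimal. Indeed, take an optimal schedule, and let each list begin with the nodes that its owner calls, in the order of the calls. By induction, no node is informed later than before.

## 3. Lower bounds

Throughout this section, we fix an optimal list protocol and let $t=\tau(G,s)$.

If $G$ is undirected, let $s'$ be the node called at time 1. We disregard this call, reset $T(s)=1$, and refer to $s$ and $s'$ as the *roots*. Every node $x$ then has an informed neighbour at time $T(x)$. In graphs and digraphs alike, $x$ makes its calls at consecutive times $T(x)+1,T(x)+2,\dots$

### 3.1. The Fibonacci bound

In a $d$-ary network, each node makes at most $d$ calls. After the initial time, the number $n_k$ of nodes with $T(v)=k$ therefore satisfies $n_k\le n_{k-1}+\dots+n_{k-d}$. Hence $n_k\le2\varphi_d^k$, and summation over $k\le t$ gives the classical bound.

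**Observation 5.** *In every $d$-ary network, $\tau(G,s)\ge\log n/\log\varphi_d-O(1)$.*

This gives the lower bounds for $B(d,m)$ and in Theorem 3. For graphs of degree four, it gives only $1.1374\ldots\log n$.

### 3.2. Undirected de Bruijn graphs and butterflies

Let $G$ be $DB_m$ or $BF_m$. The idea is that changes of direction are nearly useless, so that the signal effectively has two ways to continue from a node rather than three.

Give a step the sign $+$ if it follows an arc, and the sign $-$ if it goes against one. Loops are allowed as steps, and a step may admit both signs. A *pattern* of a walk is a sequence of signs admitted by its steps. The following properties hold for all $a\ge1$, also with the signs interchanged.

- **(P1)** Walks from a given node with pattern $+^a-^a$ have at most $2^a$ end nodes.
- **(P2)** If a walk from $x$ to $y$ has pattern $+^a-^a+^a$, then some walk from $x$ to $y$ has pattern $+^a$.

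In $DB_m$, a walk with pattern $+^a-^a$ changes only the first $\min\{a,m\}$ letters, and these are discarded by $a$ forward steps. In $BF_m$, it returns to its initial level and changes only coordinates that $a$ forward steps can overwrite. Both properties follow.

A *call path* is a path in which each node calls the next. Let $\operatorname{dep}(y)$ be the minimum length of a call path from a root to $y$.

**Lemma 6.** *Let $\theta\in(0,1)$ satisfy $2(1+\theta^{3/2})^4<(1+\theta)^6$. There is a constant $C$, depending only on $\theta$, such that for all $\ell\ge0$,*
$$\sum_{y:\operatorname{dep}(y)=\ell}\theta^{T(y)}\le C(\theta+\theta^2)^\ell .$$

*Proof.* A node $x$ has at most three uninformed neighbours at time $T(x)$. Thus every neighbour $y$ satisfies $T(y)\le T(x)+3$, with equality only if $x$ calls $y$.

For each node, choose a shortest call path from a root, together with a pattern for it. Suppose that a segment from $x$ to $y$ has pattern $+^a-^a+^a$ or $-^a+^a-^a$. Then $T(y)\ge T(x)+3a$. By (P2), there is a walk of length $a$ from $x$ to $y$. Each of its steps must increase $T$ by exactly 3, and is therefore a call. This contradicts the choice of a shortest call path.

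Let $a_1,\dots,a_h$ be the lengths of the maximal runs of equal signs in a chosen pattern. We have shown that no index $1<i<h$ satisfies $a_{i-1}\ge a_i\le a_{i+1}$. Consequently, for some $j$,
$$a_1<\dots<a_j\ge a_{j+1}>\dots>a_h. \tag{1}$$

For any pattern $\pi$, let $R_\pi(x)$ be the set of end nodes of call paths from $x$ with pattern $\pi$. A node calls at most two nodes by steps of a given sign, and it does so at distinct times. By induction on $|\pi|$,
$$\sum_{y\in R_\pi(x)}\xi^{T(y)-T(x)}\le(\xi+\xi^2)^{|\pi|}\qquad(0<\xi<1). \tag{2}$$
Define
$$\omega(\pi)=(\theta+\theta^2)^{-|\pi|}\max_x\sum_{y\in R_\pi(x)}\theta^{T(y)-T(x)}.$$
Then $\omega(\pi)\le1$ and $\omega(\pi\pi')\le\omega(\pi)\omega(\pi')$.

Let $\pi$ be $+^b-^b$ or $-^b+^b$. Hölder's inequality, (P1), and (2) with $\xi=\theta^{3/2}$ give
$$\omega(\pi)\le\frac{2^{b/3}(\theta^{3/2}+\theta^3)^{4b/3}}{(\theta+\theta^2)^{2b}}=\kappa^b,\qquad\text{where}\quad\kappa^3=\frac{2(1+\theta^{3/2})^4}{(1+\theta)^6}<1 .$$

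Now let $\pi$ satisfy (1). For each $i\ne j$, the end of run $i$ that faces run $j$ is the centre of a factor $+^b-^b$ or $-^b+^b$ with $b=\lfloor a_i/2\rfloor$. Each such factor uses at most half of any run, so the factors are disjoint. Hence $\omega(\pi)\le\prod_{i\ne j}\kappa^{\lfloor a_i/2\rfloor}$.

A pattern of length $\ell$ satisfying (1) is determined by its first sign and the two sets $\{a_i:i<j\}$ and $\{a_i:i>j\}$. Summing over these choices and the two roots proves the lemma with $C=4\prod_{a\ge1}(1+\kappa^{\lfloor a/2\rfloor})^2<\infty$. ∎

**Proposition 7.** *We have $\tau(DB_m,s)\ge m/\log\varphi_2-O(\log m)$ and $\tau(BF_m,s)\ge\beta m-O(\log m)$.*

*Proof.* For $DB_m$, take $\theta=1/\varphi_2$. Then $\theta+\theta^2=1$ and $\kappa^3<0.55$. Summing the bound of Lemma 6 over $\ell<t$ gives $2^m\varphi_2^{-t}\le Ct$, which implies the first claim.

For $BF_m$, let $j=\lfloor m/2\rfloor$ and $z=\lceil\log m\rceil+1$. At least $2^{m-1}$ words $w$ have no $z$ cyclically consecutive zeros. Consider a walk from the source to $(j,w)$ for such a word.

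The levels of the walk lift to a walk on the integers from 0 to some $j'\equiv j\pmod m$. The coordinates that are never crossed form a cyclic interval of zeros in $w$, so the range of the lifted walk has width greater than $m-z$. If $j'\in\{j,j-m\}$, the length of the walk is at least $2(m-z+1)-|j'|$. Otherwise, it is at least $|j'|\ge(3m-1)/2$. In both cases, it is at least $3m/2-2z$. Hence $\operatorname{dep}((j,w))\ge3m/2-2z-1$.

Take $\theta=q_*/(1-q_*)=0.2105\ldots$ Then $\kappa^3<0.93$, and
$$\theta+\theta^2=\theta^{1+q_*}2^{H(q_*)}<1.$$
Summing the bound of Lemma 6 over $\ell\ge3m/2-2z-1$ yields
$$2^{m-1}\theta^t\le m^{O(1)}(\theta+\theta^2)^{3m/2}=m^{O(1)}\,2^m\theta^{\beta m}.$$
The second claim follows. ∎

## 4. Upper bounds

### 4.1. A construction method

Let every node of a $d$-ary network choose its list uniformly and independently at random. Consider a path $P=(v_0,\dots,v_{\ell+1})$. The *delay* at an internal node $v_i$ is the position of $v_{i+1}$ in the list of $v_i$. In an undirected graph, this position is counted after deleting $v_{i-1}$ from the list.

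The $\ell$ delays form the *delay word* of $P$, and their sum is its *total delay*. The delay word is uniformly distributed on $[d]^\ell$, and it depends only on the lists of the internal nodes. By Observation 4, once $v_0$ and $v_1$ are informed, the further time needed to inform $v_{\ell+1}$ is at most the total delay.

For a probability distribution $p$ on $[d]$, put
$$\mu(p)=\sum_e e\,p_e,\qquad\gamma(p)=\prod_e p_e^{-p_e}.$$
Roughly $\gamma(p)^\ell$ delay words have letter frequencies $p$, and they have sum $\mu(p)\ell$. If a random walk has $M$ about equally likely destinations, one may hope to reach them all in time $\mu(p)\ell$ as soon as $\gamma(p)^\ell\ge M$.

There are two obstacles. The paths overlap, and a broadcast must reach every destination rather than a typical one. To control the overlaps, we first select delay words with few distinct factors.

**Lemma 8.** *For every $\varepsilon\in(0,1/2)$, there is a constant $B$ such that the following holds for all large $\ell$ and all $p$ with $\min_ep_e\ge\varepsilon$. There is a set $\mathcal E_0\subseteq[d]^\ell$ such that:*

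1. *$|\mathcal E_0|\ge\gamma(p)^\ell\ell^{-d-1}$;*
2. *every word in $\mathcal E_0$ has sum at most $\mu(p)\ell+d^2$;*
3. *for each $g\ge1$, the words in $\mathcal E_0$ together have at most $\ell^B((1+\varepsilon)\gamma(p))^g$ distinct factors of length $g$.*

*Proof.* Write $\gamma=\gamma(p)$. Choose integers $\ell_e$ with sum $\ell$ and $|\ell_e-\ell p_e|\le1$. Let $\mathcal T$ be the set of words in which each letter $e$ occurs $\ell_e$ times. These words have property 2.

Draw $\ell$ letters independently from $p$, and write $p(w)=\prod_ip_{w_i}$ for any word $w$. Every $w\in\mathcal T$ has $p(w)\le\varepsilon^{-d}\gamma^{-\ell}$. By Stirling's formula, $\mathcal T$ has probability $\Omega(\ell^{-(d-1)/2})$, uniformly in $p$. For large $\ell$, this is at least $2\ell^{-d}$.

Call a word $w$ of length $g$ *rare* if $p(w)<\ell^{-B}((1+\varepsilon)\gamma)^{-g}$. For a random letter $e$, the variable $-\ln p_e$ has mean $\ln\gamma$ and lies in $[0,\Lambda]$, where $\Lambda=\ln(1/\varepsilon)$. Put $\eta=\ln(1+\varepsilon)$. By Hoeffding's inequality, the factor of length $g$ at a given position is rare with probability at most
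$$\exp\left(-\frac{2(g\eta+B\ln\ell)^2}{g\Lambda^2}\right)\le\ell^{-8\eta B/\Lambda^2}.$$
Choose $B$ so that this is at most $\ell^{-d-2}$.

Let $\mathcal E_0$ consist of the words in $\mathcal T$ that have no rare factor. A word has at most $\ell^2$ factors, so $\mathcal E_0$ has probability at least $\ell^{-d}$. This gives property 1. Property 3 holds because the probabilities of the words of length $g$ sum to one. ∎

**Definition 5.** Let $S$ and $U$ be node sets, and let $P$ be a path from $S$ to $U$. An *ear* of $P$ is a path of positive length from $S\cup V(P)$ to $U\cup V(P)$ that has at least one end on $P$, no internal node on $P$, and no edge or arc of $P$. The path $P$ is *$r$-clean* if it has no ear of length at most $r$.

**Theorem 9.** *For all $\varepsilon\in(0,1/2)$ and $A\ge1$, there is a constant $C$ such that the following holds for all large $\ell$, with $K=\ell^{d+6}$ and any integer $r\ge C\log\ell$. Let the distribution $p$ and the positive numbers $M$ and $\rho$ satisfy*
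$$\min_ep_e\ge\varepsilon,\qquad\gamma(p)\rho\le1-\varepsilon,\qquad2^{\varepsilon\ell}\le M\le\gamma(p)^\ell. \tag{3}$$
*Let $S$ and $U$ be sets of at most $K$ nodes each in a $d$-ary network, disjoint if the network is undirected. Assume that:*

- *(i) for $1\le j\le\ell+1$, at most $Ad^j(1/M+\rho^j)$ paths of length $j$ lead from any given node to any other;*
- *(ii) $\mathcal P$ is a set of at least $K^2d^\ell/(AM)$ paths of length $\ell+1$ from $S$ to $U$, all of which are $r$-clean.*

*Then, with probability at least $1-\exp(-\ell^2)$, some path in $\mathcal P$ has total delay at most $\mu(p)\ell+d^2$.*

*Proof.* By Lemma 8 and (3), we can choose $\mathcal E\subseteq\mathcal E_0$ with
$$|\mathcal E|=\left\lfloor\frac{M}{K\ell^4}\right\rfloor\ge\frac{M}{2K\ell^4}.$$
Let $c_g$ be the number of distinct factors of length $g$ of words in $\mathcal E$. Then
$$c_g\le\ell|\mathcal E|\qquad\text{and}\qquad c_g\rho^g\le\ell^B(1-\varepsilon^2)^g. \tag{4}$$
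Call a path in $\mathcal P$ *fast* if its delay word is in $\mathcal E$. Call a fast path *isolated* if it shares no node with another fast path. It suffices to show that a fast path exists with the stated probability.

*Step 1: a fast path is isolated with probability at least $1/2$.* Fix $P\in\mathcal P$, and condition on any lists of its nodes that make it fast. Suppose that another fast path $Q$ meets $P$. The two paths have equal length, and in the undirected case $Q$ is not the reverse of $P$, because $S\cap U=\emptyset$. Thus $Q$ has an edge or arc that is not in $P$.

Extend this edge along $Q$ in both directions, stopping at the first node of $P$ or at an end of $Q$. The result is an ear of $P$. It has $g$ internal nodes for some $r\le g\le\ell$, and its delay word is a factor of a word in $\mathcal E$.

The internal nodes of any fixed ear are outside $P$, so its delay word is still uniform. It is a factor of a word in $\mathcal E$ with probability $c_gd^{-g}$. Since one end of an ear lies on $P$, there are at most $(\ell+2)(\ell+2+2K)\le4\ell K$ choices for its two ends. By (i) and (4), the conditional probability that $P$ is not isolated is at most
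$$4\ell K\sum_{g=r}^{\ell}Ad^{g+1}\left(\frac1M+\rho^{g}\right)c_gd^{-g}\le\frac{4Ad}{\ell}+4Ad\,\ell^{B+d+8}(1-\varepsilon^2)^r.$$
This is at most $1/2$ when $C$ and $\ell$ are large.

*Step 2: many disjoint fast paths are expected.* Let $Z$ be the maximum number of pairwise node-disjoint fast paths. Isolated paths are pairwise disjoint, so Step 1 and (ii) give
$$\mathbb EZ\ge\frac12|\mathcal P|\,|\mathcal E|\,d^{-\ell}\ge\frac{K}{4A\ell^4}. \tag{5}$$

*Step 3: concentration.* We use the following inequality of Talagrand (1995, Theorem 4.1.1). For a non-empty event $\mathcal A$ in a finite product probability space, define
$$D(x)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{y\in\mathcal A}\sum_{v:x_v\ne y_v}\alpha_v .$$
Then $\Pr(\mathcal A)\Pr(D\ge z)\le\exp(-z^2/4)$ for all $z\ge0$.

Take the lists as coordinates, let $\mathcal A=\{Z=0\}$, and suppose that $\delta=\Pr(\mathcal A)>0$. If $Z(x)\ge b$, give weight $(b\ell)^{-1/2}$ to each internal node of $b$ disjoint fast paths. Every $y\in\mathcal A$ differs from $x$ at an internal node of each of these paths, so $D(x)\ge\sqrt{b/\ell}$. Therefore
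$$\mathbb EZ=\sum_{b\ge1}\Pr(Z\ge b)\le\int_0^\infty\min\left\{1,\frac{\exp(-b/(4\ell))}{\delta}\right\}\mathrm db=4\ell\left(1+\ln\frac1\delta\right).$$
By (5), $\ln(1/\delta)\ge K/(16A\ell^5)-1$. As $K\ge\ell^8$, this is at least $\ell^2$ for large $\ell$. ∎

Two of the three applications use the same parameters:
$$p_e=\varphi_d^{-e},\qquad M=n,\qquad\ell=\lceil\log n/\log\gamma(p)\rceil. \tag{6}$$
For this distribution, $\gamma(p)=\varphi_d^{\mu(p)}$, and so
$$\mu(p)\ell=\log n/\log\varphi_d+O(1). \tag{7}$$
Because $p$ is not uniform, $\gamma(p)<d$. Moreover, $\sum_{e>j}p_e<2^{-j}$ for $j\ge1$, so $\mu(p)<2$ and $\gamma(p)<4$. For any fixed $\rho<1/\gamma(p)$, condition (3) holds with a sufficiently small constant $\varepsilon$.

### 4.2. De Bruijn networks

Periodic words create short ears. We avoid them by writing random blocks just after the source and just before the destination.

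*Proof of Theorem 1.* The lower bounds are Observation 5 and Proposition 7. A schedule in $B(2,m)$ is also a schedule in $DB_m$, so it remains to bound $\tau(B(d,m),s)$ from above.

Use the parameters (6), with $\rho=1/d$ and $A=1$. Then $\ell>m$ and $\ell=O(m)$. At most $\max\{1,d^{j-m}\}$ walks of length $j$ lead from one given node to another, which gives (i). Let $r=\lceil C'\log\ell\rceil$, where $C'\ge C$ is a sufficiently large constant.

Fix a source $s$ and a destination $u$. Let $\bar s$ be the last $m-2r$ letters of $s$, and let $\bar u$ be the first $m-2r$ letters of $u$. For words $a_1,\dots,a_K,b_1,\dots,b_K$ of length $2r$, put
$$S=\{\bar sa_i:i\in[K]\},\qquad U=\{b_j\bar u:j\in[K]\}.$$
If $x$ is a word of length $\ell+1-m$, the successive factors of length $m$ of
$$w=\bar s\,a_i\,x\,b_j\,\bar u$$
form a walk $P$ of length $\ell+1$ from $S$ to $U$. Call the triple $(i,j,x)$ *generic* if:

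- (a) no factor of length $r$ lying in the block $a_ixb_j$ occurs at a second position in $w$;
- (b) none of the words $a_{i'}$ with $i'\ne i$, or $b_{j'}$ with $j'\ne j$, occurs in $w$.

Choose $x$ and all the words $a_i$ and $b_j$ uniformly and independently. A given pair of positions violates (a) with probability $d^{-r}$. This holds even when the two occurrences overlap, as is seen by revealing the letters from left to right or from right to left, according to which occurrence comes first. For fixed $i$ and $j$, the triple thus fails to be generic with probability at most $(|w|^2+2K|w|)d^{-r}\le1/2$.

We can therefore fix the words $a_i$ and $b_j$ so that at least $K^2d^{\ell+1-m}/2\ge K^2d^\ell/M$ triples are generic. By (b), distinct generic triples give distinct walks.

Consider a generic triple. Every factor of $w$ of length $m-r$ contains $r$ consecutive letters of the block $a_ixb_j$. By (a), no word of length at least $m-r$ occurs twice in $w$. In particular, $P$ is a path.

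Suppose that $P$ has an ear of length $g\le r$ from $y$ to $y'$. The last $m-g$ letters of $y$ are then the first $m-g$ letters of $y'$.

- If both ends are on $P$, it follows that $y'$ comes exactly $g$ steps after $y$ on $P$. There is only one walk of length $g$ from $y$ to $y'$, so the ear is part of $P$, a contradiction.
- If $y=\bar sa_{i'}$ is not on $P$, then $a_{i'}$ occurs in $y'$ and hence in $w$. This contradicts (b).
- The case where $y'$ is not on $P$ is symmetric.

Thus $P$ is $r$-clean, and (ii) holds.

Every node of $S$ is reached from $s$ in $2r$ steps, and $u$ is reached from every node of $U$ in $2r$ steps. These steps, and the first step of a path, take time at most $d$ each. By Theorem 9, with probability at least $1-\exp(-\ell^2)$, the node $u$ is informed by time
$$d(4r+1)+\mu(p)\ell+d^2.$$
By (7), this is $\log n/\log\varphi_d+O(\log m)$. Since $n^2\exp(-\ell^2)\to0$, there are lists for which this holds for all $s$ and $u$. ∎

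### 4.3. Butterflies

A destination at level $j\le m/2$ will be reached by going once around the levels in the forward direction and then $j$ steps further. The other destinations are reached in the backward direction. The lists must be arranged so that these two waves do not obstruct each other.

*Proof of Theorem 2.* By Proposition 7, only the upper bound remains.

*The lists.* Every node independently puts its two forward neighbours in random order, and likewise its two backward neighbours. A node $(i,w)$ with $0<i<m/2$ merges the two pairs as follows.

- If $w_1,\dots,w_i$ are not all zero, the forward pair precedes the backward pair.
- If $w_1=\dots=w_i=0$, the list begins with the forward neighbour whose coordinate $i+1$ is zero. The backward pair follows, and the other forward neighbour is last.

Nodes with $m/2<i<m$ use the mirror image of this rule under the automorphism $(i,w_1\cdots w_m)\mapsto(-i,w_m\cdots w_1)$. In particular, if $w_{i+1}=\dots=w_m=0$, the list begins with the backward neighbour whose coordinate $i$ is zero, and continues with the forward pair. Lists at levels $0$ and $m/2$ are arbitrary.

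We apply Theorem 9 to the 2-ary network of forward arcs, with delays defined by the random orders of the forward pairs.

*The parameters.* Fix a destination $u=(j,w)$ with $m/25\le j\le m/2$. Let $k=\lceil C'\log m\rceil$ for a large constant $C'$, and let $\ell=m+j-2k-1$. Then $1.03m\le\ell\le1.5m$. Define $q\in[q_*,1/2)$ by $H(q)=m/\ell$, and take
$$p=(1-q,q),\qquad M=2^m,\qquad\rho=1/2,\qquad A=1,\qquad\varepsilon=0.01.$$
As $\gamma(p)=2^{m/\ell}$, condition (3) holds. At most $\max\{1,2^{g-m}\}$ forward walks of length $g$ lead from one given node to another, so (i) holds. Let $r=\lceil C\log\ell\rceil$. For $C'$ large, we have $k>r$ and $2^{k-2}\ge K$.

Let $S$ consist of $K$ nodes $(k,a0^{m-k})$, where $a\in\{0,1\}^k$, $a_1\ne w_1$ and $a_2=1$. Let $U$ consist of $K$ nodes at level $j-k$ whose words agree with $w$ outside coordinates $j-k+1,\dots,j$. Let $\mathcal P$ be the set of all forward walks of length $\ell+1$ from $S$ to $U$. There are $K^22^{\ell+1-m}$ of them.

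*The walks are clean paths.* Number the nodes of $P\in\mathcal P$ by the positions $k,\dots,m+j-k$, so that the position equals the level modulo $m$. The first coordinate differs from $w_1$ at positions up to $m$, and equals $w_1$ at later positions. Two nodes of $P$ at the same level are therefore distinct, and $P$ is a path.

Suppose that an ear of length $g\le r$ leads from position $i$ to position $i'$. Here an end in $S\setminus V(P)$ is given position $k$, and an end in $U\setminus V(P)$ is given position $m+j-k$. Then $i'-i-g\in\{0,m,-m\}$.

If $i'-i-g=\pm m$, one end has position at most $m$ and the other has position above $m$, so their first coordinates differ. However, the ear stays within levels $k-r,\dots,j$ and does not cross coordinate 1. This is a contradiction.

Now let $i'=i+g$. An ear starting in $S$ leaves the first $k$ coordinates unchanged, as do the first $g$ steps of $P$. Hence it starts at the first node of $P$. In the same way, coordinates $j-k+1,\dots,j$ show that an ear ending in $U$ ends at the last node of $P$. Both ends are thus on $P$. The forward walk of length $g$ between them is unique, so the ear is part of $P$, again a contradiction. This proves (ii).

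*The lists respect the delays.* Consider an internal node of $P$ at position $i$, at a time when it and its predecessor are informed. We claim that, with at most three exceptions along $P$, the further time needed to inform its successor is at most its delay.

- If $i<m/2$, coordinate 2 equals 1, and the forward pair is first in the list.
- If $m/2<i<m$, coordinates $i+1,\dots,m$ are zero. The only node preceding the forward pair is the predecessor on $P$, which is informed.
- If $i=m+h$ with $h\ge1$, then $h<m/2$, and the first $h$ coordinates are $w_1,\dots,w_h$. If they are not all zero, the forward pair is first. If $w_1=\dots=w_{h+1}=0$, the successor itself is first. At most one value of $h$ is covered by neither case.

The other possible exceptions are $i=m/2$ and $i=m$. The claim follows from Observation 4.

*The time.* Any step takes time at most 4. The nodes of $S$ are within distance $k$ of the source, and those of $U$ are within distance $k$ of $u$. By Theorem 9, with probability at least $1-\exp(-m^2)$,
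$$T(u)\le(1+q)\ell+O(\log m)=\frac{1+q}{H(q)}\,m+O(\log m). \tag{8}$$
The function $\beta H(q)-(1+q)$ is concave, vanishes at $q_*$, and is positive at $1/2$. It is thus non-negative on $[q_*,1/2]$, and $T(u)\le\beta m+O(\log m)$.

If $0\le j<m/25$, apply (8) to $(\lceil m/25\rceil,w)$, and then walk back to level $j$. As $q<1/2$, the total time is at most
$$\tfrac32\cdot\tfrac{26}{25}m+\tfrac4{25}m+O(\log m)=1.72m+O(\log m).$$
Levels above $m/2$ are covered by symmetry. A union bound over the $m2^m$ destinations completes the proof. ∎

### 4.4. Expanders

Here both hypotheses of Theorem 9 are obtained from the spectrum. We use the standard description of non-backtracking walks, that is, walks that never immediately reverse a step (see Alon et al., 2007).

*Proof of Theorem 3.* The lower bound is Observation 5. For the upper bound, use the parameters (6), fix $\rho$ with $1/4<\rho<1/\gamma(p)$, and put $L=\ell+1$.

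*Counting walks.* Let $W_j(x,y)$ be the number of non-backtracking walks of length $j$ from $x$ to $y$. Then $W_0=I$, the matrix $W_1$ is the adjacency matrix, and
$$W_2=W_1^2-(d+1)I,\qquad W_{j+1}=W_1W_j-dW_{j-1}\quad(j\ge2).$$
Let $\lambda$ be an eigenvalue of $W_1$, and let $z_1,z_2$ be the roots of $z^2-\lambda z+d$. The corresponding eigenvalue of $W_j$ is $F_j-F_{j-2}$, where $F_j=\sum_{i=0}^jz_1^iz_2^{j-i}$ and $F_{-1}=F_{-2}=0$.

If $|\lambda|\le d/4+4$, both roots have modulus at most $d/4$. Indeed, non-real roots have modulus $\sqrt d\le d/4$, and real roots satisfy $|z|+d/|z|=|\lambda|$.

It follows that $d^{-j}W_j$ has norm at most $2(j+1)4^{-j}=O(\rho^j)$ on the vectors orthogonal to the constants. Its eigenvalue on the constants lies in $[1,2]$. Write $f(j)=1/n+\rho^j$. There is thus a constant $A\ge1$ such that, for all $a,b,c\ge0$ and all nodes $x,y$,
$$(W_aW_bW_c)(x,y)\le A\,d^{a+b+c}f(a+b+c). \tag{9}$$
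This implies (i). Since $n\rho^L\le(1-\varepsilon)^\ell$, we also get
$$W_L(x,y)\ge d^L/(2n). \tag{10}$$

*The sets $S$ and $U$.* Let $r=\lceil C\log\ell\rceil$. Choose integers $k$ and $R$, both $O(\log\ell)$, such that
$$KL^2(d+1)^{r+1}\rho^k\le1/\ell,\qquad d^R>2K(d+1)^{k+r+1}. \tag{11}$$
Then $R>k+r$. Take $C_d$ so large that the girth exceeds $2R$. Every ball of radius $R$ then has at least $d^R$ nodes.

Fix a source $s$ and a destination $u$. By (11), we can greedily choose $K$ nodes within distance $R$ of $s$, and $K$ nodes within distance $R$ of $u$, such that all $2K$ nodes are at pairwise distance greater than $k+r$. They form the sets $S$ and $U$, respectively.

*Most walks are clean paths.* For $k\le j\le L-k$ and large $n$,
$$nf(j)f(L-j)=\frac1n+\rho^j+\rho^{L-j}+n\rho^L\le4\rho^k. \tag{12}$$
Fix $x\in S$ and $y\in U$. Call a non-backtracking walk $(v_0,\dots,v_L)$ from $x$ to $y$ *bad* if at least one of the following holds:

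- (a) some $v_i$ with $k\le i\le L-k$ is within distance $r$ of $S\cup U$;
- (b) some $v_i$ and $v_j$ with $k\le j-i\le L-k$ are within distance $r$ of each other.

At most $2K(d+1)^{r+1}$ nodes are within distance $r$ of $S\cup U$. For a given $i$, the number of walks satisfying (a) is therefore at most
$$2K(d+1)^{r+1}A^2d^Lf(i)f(L-i).$$
For given $i$ and $j$, the number of walks satisfying (b) is at most
$$\max_{v,v'}W_{j-i}(v,v')\sum_{g=0}^r(W_iW_gW_{L-j})(x,y)\le A^2d^{L+r+1}f(j-i)f(L-j+i),$$
by (9) and because $f$ is decreasing. Summing over the indices and using (11) and (12), we find that $O(d^L/(n\ell))$ walks are bad. By (10), at least $d^L/(4n)$ are not.

Let $P$ be a walk that is not bad, and suppose that $v_i$ and $v_j$, with $i<j$, are within distance $r$ of each other. If $j-i>L-k$, then $x$ and $y$ are within distance $k+r$, contrary to their choice. Since (b) fails, it follows that $j-i<k$.

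A repeated node, or an ear of length at most $r$ with both ends on $P$, would thus give a cycle of length less than $k+r$. The girth excludes both.

Finally, suppose that an ear of length at most $r$ joins $v_i$ to a node of $(S\cup U)\setminus V(P)$. Since (a) fails, $i<k$ or $i>L-k$. That node is then within distance $k+r$ of $x$ or $y$, which is impossible. Hence $P$ is an $r$-clean path. Summing over $x$ and $y$ gives (ii).

*The time.* By Theorem 9, with probability at least $1-\exp(-\ell^2)$, the node $u$ is informed by time
$$(d+1)(2R+1)+\mu(p)\ell+d^2=\frac{\log n}{\log\varphi_d}+O(\log\log n).$$
A union bound over all pairs $(s,u)$ completes the proof. ∎

**Remark 10.** In all three proofs, the random lists succeed with probability tending to one. A schedule within an additive $O(\log\log n)$ of the optimum is therefore found by drawing the lists and simulating the protocol. In Theorems 1 and 3, the same lists serve all sources.

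## 5. Concluding Remarks

This work determines the broadcast times of binary de Bruijn graphs and wrapped butterflies up to a term logarithmic in their order. It also shows that the Fibonacci bound is asymptotically exact in de Bruijn digraphs, and in good expanders without very short cycles.

The results account for the gap that Ivanova et al. (2021) observe in de Bruijn instances. In $DB_m$, the distance bound is at most $m$, and the Fibonacci bound for degree four is $1.1374\ldots m+O(1)$. The optimum exceeds the latter by a factor tending to $1.266\ldots$, so no heuristic can meet these bounds when $m$ is large.

Several questions remain. We do not know whether the error term in Theorem 1 can be reduced to $O(1)$. For undirected de Bruijn graphs over larger alphabets, Theorem 1 gives an upper bound, but the proof of Lemma 6 relies on the degree being at most four. It would also be of interest to find the weakest eigenvalue condition under which the conclusion of Theorem 3 holds.
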